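# Markov Blankets of Discrete Networks with $h$ Hidden Confounders: Three Single-Variable Experiments Generically Suffice, but Disjoint Pairs Need $h+2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the observational Markov blanket (MB) of a target variable can be recovered from interventional datasets alone if up to $h$ confounders are hidden. For $h=0$, Yu, Liu and Li (2018) showed that the union of the datasets' MBs is correct once each variable escapes manipulation somewhere. We study how far this extends, for discrete networks, perfect interventions, exact distributions and almost all parameter values.

Methods that use only the independences within each dataset succeed exactly when every $h+1$ variables jointly escape manipulation in some experiment. Comparing datasets can do much better: three experiments on distinct, unknown single variables determine the MB, and every observational conditional independence, for every $h$.

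This gain is fragile. If the $n$ manipulated sets are nonempty, pairwise disjoint and avoid the target, then the MB is recoverable in all networks if and only if $n\ge h+2$ or three of the sets are singletons. If each non-target variable is manipulated with probability $1/2$, no method improves on the union's asymptotic threshold. These two lower bounds hold even when the manipulated sets are known, and they use hidden variables with sufficiently many states.

## 1. Introduction

The MB of a variable $T$ is the smallest set of variables that makes $T$ independent of the rest. An experiment cuts the edges into the variables it manipulates, so its dataset may show only part of the MB. Yu, Liu and Li (2018) proved that, under faithfulness and with no hidden confounders, the parts add up to the whole if the experiments are *conservative*: each variable is left alone at least once. We call taking this union the *union rule*. It needs no control dataset and no knowledge of what was manipulated.

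Hidden confounders break the rule. Consider

$$T\to C_1\leftarrow L_1\to C_2\leftarrow L_2\to C_3,\qquad C_1\to C_3,\qquad C_2\to C_3, \tag{1}$$

where $L_1,L_2$ are hidden and experiment $i$ manipulates $C_i$. The MB of $T$ is $\{C_1,C_2,C_3\}$, but no dataset has $C_3$ in its MB. Deleting $L_2\to C_3$ removes $C_3$ from the true MB and changes no independence in any dataset.

The example raises three questions:

- What must replace the conservative condition when confounders are hidden?
- Can a method that compares datasets succeed where the union rule fails?
- When is the union rule already the best possible?

Our answers concern discrete networks, exact distributions and almost all parameter values. The contributions are as follows.

- With $h$ hidden variables, the union rule is always correct exactly when every $h+1$ variables are jointly left alone somewhere. No method based on within-dataset independences does better (Theorem 4).
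- Three experiments on distinct, unknown single variables determine the MB by an explicit rule, for every $h$ (Theorem 9). They also determine the whole observational Markov equivalence class (Theorem 10).
- We give exact conditions for recovery by *any* method, for disjoint and for well-separated manipulated sets that avoid $T$ (Theorems 14 and 15). In particular, disjoint pairs need $h+2$ experiments. The lower bounds use hidden variables with sufficiently many states. They cannot be escaped by excluding a null set of parameters, as faithfulness assumptions do.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the results, Section 5 states the resulting algorithm, and Section 6 concludes.

## 2. Related work

One line of work assumes that no confounder is hidden. Hauser and Bühlmann (2012) introduced conservative families and showed that they preserve observational Markov equivalence. Yang et al. (2018) treated general interventions. He and Geng (2016) and Yu, Liu and Li (2018) allowed the manipulated variables to be unknown.

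A second line allows hidden confounders. Triantafillou and Tsamardinos (2015) combine the independences of several experiments. Jaber et al. (2020) study unknown soft interventions, which cut no edges. Zhou et al. (2025) characterize when two graphs imply the same do-calculus invariances under known hard interventions. Hou et al. (2026) give identification results when every variable is manipulated singly. The closest work is Liu et al. (2026), who learn local structure from conservative, unknown hard interventions with hidden variables. Their Theorem 1 shows that the union contains the parents and children of $T$, but does not address the rest of the MB.

Several of our tools are borrowed. Example (1) is a discriminating path (Ali et al., 2009). Covering confounded components by experiments appears in Acharya et al. (2018). Simultaneous mechanism changes were used to detect confounding by Mameche et al. (2024). The auxiliary parent in Lemma 6 comes from Geiger et al. (1990). Lemma 11 adapts to several experiments an idea of Evans (2018): hidden variables can perturb prescribed parities independently.

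To our knowledge, earlier work contains neither a constant bound on the number of experiments that replace a control under arbitrary confounding, nor the lower bounds proved here.

## 3. Notations and Problem Definition

A *network* is a DAG $G$ on a set $V$ of $M\ge2$ observed variables and at most $h$ hidden variables. Every variable has finitely many states, and at least two. Hidden variables have no parents, which is the usual canonical form (Evans, 2016), and are never manipulated.

A *design* is a list $\Upsilon=(\Upsilon_1,\dots,\Upsilon_n)$ of subsets of $V$, with $n\ge1$. Experiment $i$ deletes the edges into $\Upsilon_i$ and draws each $v\in\Upsilon_i$ independently from a distribution $q_{i,v}$. The *parameter* consists of the conditional probability tables and the $q_{i,v}$, all strictly positive. "Almost all" refers to Lebesgue measure.

| Notation | Meaning |
|---|---|
| $G_i$ | the graph after experiment $i$ |
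| $P$, $P_i$ | the observational and the $i$th interventional distribution on $V$ |
| $pa(\cdot)$ | observed parents |
| $de(v)$ | descendants of $v$, including $v$ |
| $MB(T)$ | the variables $X$ that depend on $T$ given $V\setminus\{X,T\}$ under $P$ |
| $MB_i(T)$ | the same set under $P_i$ |

**Definition 1 ($t$-conservative).** A design is $t$-conservative if every set of at most $t$ observed variables is disjoint from some $\Upsilon_i$.

The case $t=1$ is the conservative condition. A design with a control dataset is $t$-conservative for every $t$.

**Definition 2 (Districts).** A set $A\subseteq V$ is *ancestral* if $pa(A)\subseteq A$. Join two members of $A$ when they share a hidden parent. The connected components are the *districts* in $A$. The *closure* of a district is $cl(D)=D\cup pa(D)$. Two variables are *coupled in $A$* if some closure contains both.

We use the following known facts.

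**(F1)** For any DAG and any finite state spaces with at least two states each, almost all parameters are faithful: the conditional independences are exactly the d-separations (Meek, 1995).

**(F2)** For ancestral $A$, we have $P(x_A)=\prod_D Q_D$ over the districts in $A$. Here $Q_D$ is the product of the tables of the members of $D$, averaged over the hidden variables. It depends only on $x_{cl(D)}$ (Tian and Pearl, 2002).

**(F3)** Let $S_1,S_2,S\subseteq V$ be disjoint, and let $A$ be the smallest ancestral set containing them. Then $S$ d-separates $S_1$ from $S_2$ exactly when it separates them in the undirected graph of pairs coupled in $A$ (Richardson, 2003). Under faithfulness, $MB(T)$ therefore consists of the variables coupled with $T$ in $V$.

**(F4)** Two vertices outside $S$ are d-connected given $S$ exactly when an *active walk* joins them. This is a walk whose colliders lie in $S$ and whose other interior vertices do not (Koster, 2002).

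**(F5)** For a positive distribution and an undirected graph, the pairwise Markov property implies the global one (Lauritzen, 1996, Theorem 3.7).

**Definition 3 ($h$-sufficient).** A design is $h$-sufficient for $T$ if some function of $(\Upsilon,P_1,\dots,P_n)$ returns $MB(T)$ for every network with at most $h$ hidden variables, every choice of state spaces, and almost all parameters.

**Problem Definition.** We have two tasks:

- Task 1: decide which designs are $h$-sufficient.
- Task 2: recover $MB(T)$ from such designs without knowing the manipulated variables.

## 4. Can the true MB be found when confounders are hidden?

### 4.1 The case of independence tests alone

**Theorem 4.** For a design $\Upsilon$, a target $T$ and $h\ge0$, the following are equivalent.

(a) $\Upsilon$ is $(h+1)$-conservative.

(b) $\bigcup_iMB_i(T)=MB(T)$ for every network with at most $h$ hidden variables and almost all parameters.

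(c) Some function of $\Upsilon$ and the conditional independences of each $P_i$ returns $MB(T)$ for all these networks and almost all parameters.

**Proof:** (a)⇒(b). By (F1), assume that $P$ and all $P_i$ are faithful. Variables coupled in $G_i$ are coupled in $G$, so the union lies in $MB(T)$.

Conversely, let $X\in MB(T)$. Some district contains variables $u,w$ with $T\in\{u\}\cup pa(u)$ and $X\in\{w\}\cup pa(w)$. Take a shortest chain from $u$ to $w$ in which consecutive members share a hidden parent. It uses each hidden variable at most once, so it has at most $h+1$ members. Some experiment leaves them all alone, and $X$ and $T$ are coupled in that experiment.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $K=\{C_1,\dots,C_k\}$ meets every $\Upsilon_i$, with $k\le h+1$. If $k=1$, compare the empty graph with a single edge that points into $C_1$ and has $T$ as an endpoint. Their post-intervention graphs are equal and their MBs differ.

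Let $k\ge2$, and take $C_1=T$ if $T\in K$. Build $G$ as follows:

- For $j<k$, a hidden $L_j$ is a parent of $C_j$ and $C_{j+1}$.
- Every member of $K\setminus\{T,C_k\}$ is a parent of $C_k$.
- If $T\notin K$, then $T\to C_1$.

Let $G'$ be $G$ without $L_{k-1}\to C_k$. Then $C_k$ is coupled with $T$ in $G$ but not in $G'$.

If $C_k\in\Upsilon_i$, then $G_i=G'_i$. Otherwise an earlier $C_j$ is manipulated, so the district of $C_k$ in $G_i$ lies in $\{C_2,\dots,C_k\}$. By (F2), the conditional distribution of the childless variable $C_k$ given the rest then depends only on $pa(C_k)$. Hence $G_i$ and $G_i'$ generate the same set of distributions on $V$. By (F1) they have the same independences for almost all parameters, which contradicts (c). ∎

### 4.2 The case of three single-variable experiments

In this subsection $n=3$ and $\Upsilon_i=\{z_i\}$, where $z_1,z_2,z_3$ are distinct. The number of hidden variables is arbitrary, and $T$ may be one of the $z_i$.

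**Definition 5.** A variable $X\in A\subseteq V$ is *unstable in $A$* if the three tables $P_i(X\mid A\setminus\{X\})$ are pairwise different.

A set $A$ is *accessible* if each $z_i$ that is an ancestor of $A$ has a directed path to $A$, possibly of length zero, that contains no other $z_j$.

A parameter is *regular* if $P,P_1,P_2,P_3$ are faithful and every equality of tables $P_i(X\mid S)=P_j(X\mid S)$ that holds at this parameter holds at all parameters.

There are finitely many such equalities, and each is a system of polynomial equations. With (F1), this shows that almost all parameters are regular. We assume regularity throughout the subsection.

**Lemma 6.** Let $i\ne j$, and add to $G_j$ a binary root $F$ whose only child is $z_i$. If $F$ is d-connected to $X\in V$ given $S\subseteq V\setminus\{X\}$, then $P_i(X\mid S)\ne P_j(X\mid S)$.

**Proof:** By (F1), the enlarged graph has a positive parameter under which $X$ depends on $F$ given $S$. The two values of $F$ select two tables for $z_i$, and these give different values of $P_j(X\mid S)$. But $P_i$ does not involve the table of $z_i$. So the equality fails at some parameter, and hence at every regular one. ∎

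**Lemma 7.** Let $A$ be ancestral and $X,Y\in A$. Suppose that $X$ and $Y$ are dependent given $A\setminus\{X,Y\}$ under some $P_i$, or that both are unstable in $A$. Then they are coupled in $A$.

**Proof:** As in (F2), write $P_i(x_A)=\prod_DQ_{i,D}$ over the districts of $G$ in $A$. Each $Q_{i,D}$ depends only on $x_{cl(D)}$, and it equals $Q_D$ unless $z_i\in D$. If no closure contains both $X$ and $Y$, this factorization makes them conditionally independent under every $P_i$.

The table $P_i(X\mid A\setminus\{X\})$ is determined by the factors with $X\in cl(D)$. If $X$ is unstable, at least two of $z_1,z_2,z_3$ must therefore lie in districts whose closures contain $X$. The same holds for $Y$. So some $z_i$ serves both, and the closure of its district contains $X$ and $Y$. ∎

**Lemma 8.** Let $A$ be accessible and $X,Y\in A$. Suppose that $X$ and $Y$ are dependent given $A\setminus\{X,Y\}$ under $P$, but under no $P_i$. Then both are unstable in $A$.

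**Proof:** Take a shortest walk from $X$ to $Y$ in $G$ that is active given $A\setminus\{X,Y\}$. It meets $X$ and $Y$ only at its ends. It survives in no $G_i$, so it visits every $z_i$.

Fix two of these variables, and name them so that the walk reaches $z_i$ before $z_j$. Let $\omega$ be its initial part, up to the first visit to $z_i$. Then $\omega$ avoids $z_j$ and $Y$, so it lies in $G_j$ and is active given $A\setminus\{X\}$. We find an active walk between $X$ and the vertex $F$ of Lemma 6, given $A\setminus\{X\}$.

(1) If $z_i=X$, use the edge $F\to X$.

(2) If the last edge of $\omega$ points away from $z_i$, then $z_i$ is a non-collider of the original walk, so $z_i\notin A$. Append $z_i\leftarrow F$ to $\omega$.

(3) Suppose that the last edge of $\omega$ points into $z_i$. Following the original walk along its arrows leads to a collider or to $Y$, so $z_i$ is an ancestor of $A$. By accessibility, a directed path from $z_i$ to $A$ avoids $z_j$. Stop it at its first vertex $a\in A$. If $a=X$, use $F\to z_i\to\dots\to X$. Otherwise follow $\omega$, descend to $a$, return along the same path, and finish with $z_i\leftarrow F$. The only new collider is $a\in A\setminus\{X\}$.

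Lemma 6 now gives $P_i(X\mid A\setminus\{X\})\ne P_j(X\mid A\setminus\{X\})$. The pair was arbitrary, so $X$ is unstable. The argument for $Y$ is symmetric. ∎

**Theorem 9.** Consider three experiments on distinct single variables, with any number of hidden variables and a regular parameter. Let $R$ be the set of variables that are unstable in $V$. Then

$$MB(T)=\begin{cases}\bigcup_iMB_i(T)&\text{if }T\notin R,\\[2pt] \bigcup_iMB_i(T)\ \cup\ (R\setminus\{T\})&\text{if }T\in R.\end{cases}$$

**Proof:** The set $V$ is both ancestral and accessible. Lemma 7 and (F3) show that the right side lies in $MB(T)$. Lemma 8 gives the other inclusion. ∎

The three datasets determine more than the MBs.

**Theorem 10.** Let $G$ and $G'$ be networks on $V$, each with a regular parameter and three experiments on distinct single variables. Their hidden variables and manipulated variables may differ. If they produce the same $P_1,P_2,P_3$, then their observational distributions have the same conditional independences.

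**Proof:** Primes refer to $G'$.

*Step 1: $de(z_i)=de'(z_i')$ for each $i$.* Put $N(v)=\{i:v\in de(z_i)\}$.

For $i\ne j$, the marginals $P_i(v)$ and $P_j(v)$ agree exactly when $i,j\notin N(v)$. Indeed, in that case both equal $P(v)$. Otherwise one of the two variables, say $z_i$, has a directed path to $v$ that avoids the other, and Lemma 6 applies with $S=\emptyset$.

Thus $N(v)=\{i\}$ exactly when the other two marginals agree and differ from the $i$th. This is a property of the data, so

$$N(v)=\{i\}\iff N'(v)=\{i\}. \tag{2}$$

We also have

$$z_i'\in de(z_i)\ \Longrightarrow\ de(z_i)\subseteq de'(z_i'). \tag{3}$$

To see this, note that any $v\in de(z_i)$ other than $z'_i$ shares the ancestor $z_i$ with $z_i'$ in $G_i$. So $v$ and $z_i'$ are dependent under $P_i$. As $z_i'$ is a root of $G_i'$, it must be an ancestor of $v$ there.

We now show that $z_i\in de'(z_i')$. Choose an ancestor $z_j$ of $z_i$, possibly $z_i$ itself, with $N(z_j)=\{j\}$. By (2), $N'(z_j)=\{j\}$, so $z_j\in de'(z_j')$. If $j=i$, we are done.

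Otherwise, $j\in N'(z_j')\subseteq N'(z_j)=\{j\}$, so (2) gives $N(z_j')=\{j\}$. This has two consequences.

- Since $z_j'\in de(z_j)$, (3) gives a directed path from $z_j'$ to $z_i$ in $G'$.
- Since $z_j'\notin de(z_i)$ and $z_i$ is a root of $G_i$, the variables $z_j'$ and $z_i$ are independent under $P_i$.

By faithfulness, the path is cut in $G_i'$. It therefore passes through $z_i'$, which proves $z_i\in de'(z_i')$.

By symmetry $z_i'\in de(z_i)$. Applying (3) in both directions completes the step.

*Step 2: a set $A$ that is ancestral in $G'$ is accessible in $G$.* Suppose that $de(z_i)$ meets $A$. By Step 1 so does $de'(z_i')$, and hence $z_i'\in A$. Take a directed path from $z_i$ to $z_i'$ in $G$. If it contained $z_j$ with $j\ne i$, then $z_i'\in de(z_j)=de'(z_j')$. This would give $z_i\in de'(z_i')\subseteq de'(z_j')=de(z_j)$, and so a cycle in $G$.

*Step 3.* Let $A$ be ancestral in $G'$, and let $X,Y\in A$ be uncoupled in $A$ in $G'$. By Lemma 7 for $G'$, they are independent given $A\setminus\{X,Y\}$ under each $P_i$, and they are not both unstable in $A$. By Step 2 and Lemma 8 for $G$, they are independent given $A\setminus\{X,Y\}$ under $P$.

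So the marginal of $P$ on $A$ is pairwise Markov to the graph of pairs coupled in $G'$. By (F5) and (F3), every d-separation of $G'$ among observed variables holds as an independence in $P$. Since $P'$ is faithful, every independence of $P'$ holds in $P$. The converse follows by symmetry. ∎

### 4.3 The case of larger manipulated sets

To defeat every method, we need two graphs that produce identical distributions even after arbitrary null sets of parameters have been discarded. We first give a criterion for this.

In this subsection the observed variables take values $\pm1$. The table of $v$ is encoded by its conditional mean $m_v$, a function of all its parents with values in $(-1,1)$.

Fix a topological order of $V$. For $v\notin\Upsilon_i$, let $D_i(v)$ be the district of $v$ in $G_i$ within the set consisting of $v$ and its predecessors. Put $B_i(v)=cl(D_i(v))\setminus\{v\}$. No member of $D=D_i(v)$ is manipulated, so (F2) gives

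$$E_i[v\mid \text{predecessors}=x]=\frac{E_L\big[m_v\prod_{u\in D\setminus\{v\}}(1+x_um_u)\big]}{E_L\big[\prod_{u\in D\setminus\{v\}}(1+x_um_u)\big]}, \tag{4}$$

where $E_L$ averages over the hidden variables.

The right side depends on $i$ only through $D$, and on $x$ only through $B_i(v)$. It is linear in $m_v$. So it defines a linear map $\Phi_v$ that sends a real table $m_v$ to a list of functions, one on $\{\pm1\}^{B_i(v)}$ for each distinct $D_i(v)$. This map depends only on the hidden distributions and the earlier tables.

Call $v$ *rooted* if, in every $D_i(v)$, each member other than $v$ has a child in $D_i(v)$.

**Lemma 11.** If $v$ is rooted and the hidden variables have sufficiently many states, then $\Phi_v$ is surjective for almost all parameters.

**Proof:** The minors of $\Phi_v$ are rational functions of the parameters. It therefore suffices to find one parameter at which $\Phi_v$ is surjective.

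Since $v$ is rooted, $cl(D)\setminus\{v\}=pa(D)$ for each of its districts $D$. For every pair $a=(D,S)$ with $S\subseteq pa(D)$, make the following choices.

- Choose a spanning tree of $D$ whose edges join variables that share a hidden parent. For each tree edge, store a fresh uniform sign in such a parent.
- Assign each member of the symmetric difference $S\,\triangle\,(D\setminus\{v\})$ to one of its children in $D$.
- For $u\in D$, let $g_{a,u}$ be the product of the signs on the tree edges at $u$ and the variables assigned to $u$. This is a function of the parents of $u$.

Hidden variables with enough states can carry all these signs independently, under positive distributions. For each predecessor $u$ of $v$, set $m_u=\varepsilon\sum_a g_{a,u}$, summing over the pairs whose district contains $u$. Take $\varepsilon>0$ small enough that $|m_u|<1$.

Put $m_v=g_{a,v}$ with $a=(D,S)$, and expand the numerator of (4) for a district $D^*$. A term has nonzero mean only if each sign belonging to $a$ occurs an even number of times. Such a sign occurs only in the factors $g_{a,u}$ at the two ends of its edge. The tree is connected and $g_{a,v}$ is present, so the term must contain $g_{a,u}$ for every $u\in D$.

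The numerator therefore vanishes unless $D\subseteq D^*$. For $D^*=D$ exactly one term survives, namely

$$\varepsilon^{|D|-1}\prod_{u\in D\setminus\{v\}}x_u\prod_{w\in S\triangle(D\setminus\{v\})}x_w=\varepsilon^{|D|-1}\prod_{w\in S}x_w .$$

The denominators are positive, and these monomials form a basis of the functions on $\{\pm1\}^{pa(D)}$. Order the districts by size. The vectors $\Phi_v(g_{a,v})$ then form a block triangular matrix with invertible diagonal blocks. ∎

**Lemma 12.** Let $G$ and $G'$ have the same observed variables, the same hidden variables and a common topological order. Let $V_0$ be an initial segment of $V$ whose members have the same parents in both graphs. Suppose that every $v\notin V_0$ satisfies the following, where $i,j$ range over the experiments that leave $v$ alone:

(i) $v$ is rooted in both graphs;

(ii) $B_i(v)$ is the same in both graphs;

(iii) $D_i(v)=D_j(v)$ holds in $G$ exactly when it holds in $G'$.

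Give the hidden variables sufficiently many states. Then any full-measure parameter sets $\Theta$ for $G$ and $\Theta'$ for $G'$ contain parameters with the same $P_1,\dots,P_n$.

In particular, if the variables coupled with $T$ differ between the two graphs, no method returns $MB(T)$ for almost all parameters of both.

**Proof:** By Lemma 11, we may shrink $\Theta$ and $\Theta'$ so that $\Phi_v$ and $\Phi'_v$ are surjective on them for every $v\notin V_0$. Call a partial choice of parameters *good* if almost all its completions lie in the respective set.

First choose the $q_{i,v}$, the hidden distributions and the tables of $V_0$, identically for both graphs. By Fubini's theorem, almost every such choice is good for both.

Now treat the remaining variables in order, keeping both choices good. By (ii) and (iii), the maps $\Phi_v$ and $\Phi_v'$ have the same codomain. They are surjective, because they are determined by the current choices and these have completions in $\Theta$ and $\Theta'$.

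Each map sends its open cube of valid tables onto an open neighbourhood of zero. Almost every valid table keeps the choice good. By Fubini's theorem along the fibres, the images of these tables cover almost all of that neighbourhood. The two sets of images therefore intersect, and we choose tables with a common image.

At the end, the parameters lie in $\Theta$ and $\Theta'$. In every experiment, each variable has the same conditional distribution given its predecessors in both networks. So the $P_i$ agree.

For the last assertion, take $\Theta$ and $\Theta'$ to be the faithful parameters on which the method is correct. ∎

We apply the criterion to a chain like (1). Extra manipulated variables will mask the changes that Theorem 9 relies on.

**Lemma 13.** Suppose that $T$ is never manipulated, and that $K=\{C_1,\dots,C_k\}\subseteq V\setminus\{T\}$ meets every $\Upsilon_i$, with $k\le h+1$. If $k\le2$, the design is not $h$-sufficient.

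If $k\ge3$, let $a_i$ be the largest $j\le k-2$ with $C_j\in\Upsilon_i$, or $0$ if there is none. The design is not $h$-sufficient if there are disjoint sets $W,U\subseteq V\setminus(K\cup\{T\})$ such that:

(W) among the experiments that leave $C_k$ alone, $\Upsilon_i\cap W$ determines $\Upsilon_i$;

(U) among the experiments that leave $C_{k-1}$ alone, $(a_i,\Upsilon_i\cap U)$ determines $\Upsilon_i$.

**Proof:** For $k=1$, compare $T\to C_1$ with the empty graph. For $k=2$, compare $T\to C_1\leftarrow L\to C_2$ with the same graph without $L\to C_2$. In both cases every post-intervention district is a singleton and the MBs differ. Lemma 12 applies with $V_0=V\setminus K$.

Let $k\ge3$, and write $Y=C_{k-1}$ and $Z=C_k$. The graph $G$ has these edges:

- $T\to C_1$ and $Y\to Z$;
- $L_j\to C_j$ and $L_j\to C_{j+1}$ for $j<k$, where the $L_j$ are hidden;
- edges from $L_{k-1}$ to all of $W$, and from $L_{k-2}$ to all of $U$;
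- edges from all of $W\cup U\cup\{C_1,\dots,C_{k-2}\}$ to both $Y$ and $Z$.

Let $G'$ be $G$ without $L_{k-1}\to Y$. In $G$, the variables $C_1$ and $Z$ share a district, so $Z$ is coupled with $T$. In $G'$, the childless variable $Z$ has district $\{Z\}\cup W$, whose closure omits $T$.

Place $Y$ and $Z$ last in the order, and put $V_0=V\setminus\{Y,Z\}$. Both are rooted, since all other members of their districts are their parents. It remains to check (ii) and (iii).

*The variable $Y$.* Its district in $G_i'$ is $\{C_{a_i+1},\dots,C_{k-1}\}\cup(U\setminus\Upsilon_i)$. Its district in $G_i$ also contains $W\setminus\Upsilon_i$. In both graphs $B_i(Y)$ is $pa(Y)$, together with $T$ when $a_i=0$. In both graphs the district determines $(a_i,\Upsilon_i\cap U)$. By (U), two districts are equal exactly when the manipulated sets are equal.

*The variable $Z$.* Its district in $G_i'$ is $\{Z\}\cup(W\setminus\Upsilon_i)$. Its district in $G_i$ is the same if $Y\in\Upsilon_i$. Otherwise it also contains the district of $Y$. In that case $a_i\ge1$, because $K$ meets $\Upsilon_i$, so $C_1$ is not in the district. Hence $B_i(Z)=pa(Z)$ in both graphs. In both graphs the district determines $\Upsilon_i\cap W$. By (W), two districts are again equal exactly when the manipulated sets are equal.

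Lemma 12 completes the proof. ∎

**Theorem 14.** Let $\Upsilon_1,\dots,\Upsilon_n$ be nonempty, pairwise disjoint sets that avoid $T$. The design is $h$-sufficient for $T$ if and only if $n\ge h+2$ or at least three of the sets are singletons.

**Proof:** If $n\ge h+2$, any $h+1$ variables miss one of the sets, and Theorem 4 applies. If three sets are singletons, Theorem 9 applies to their datasets.

Otherwise $n\le h+1$ and at most two sets are singletons. Number the sets so that $\Upsilon_n$ is a singleton if any of them is. Choose $C_i\in\Upsilon_i$, and use Lemma 13 with $k=n$. This settles $n\le2$.

For $n\ge3$, take $U=\emptyset$. Let $W$ contain a second element of each non-singleton among $\Upsilon_1,\dots,\Upsilon_{n-1}$. At most one of these $n-1$ sets misses $W$, so (W) holds. Also $a_i=i$ for $i\le n-2$ and $a_n=0$, so (U) holds. ∎

**Theorem 15.** Suppose that $T$ is never manipulated, and that any two of the $n$ manipulated sets are equal or differ in at least $h+1+2\log_2n$ variables. The design is $h$-sufficient for $T$ if and only if it is $(h+1)$-conservative.

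**Proof:** Theorem 4 gives one direction. For the other, let $K\subseteq V\setminus\{T\}$ have at most $h+1$ elements and meet every $\Upsilon_i$. Split $V\setminus(K\cup\{T\})$ into $W$ and $U$ by fair coin flips.

Two different manipulated sets differ in at least $2\log_2n$ of the variables being split. So they agree on $W$ with probability at most $n^{-2}$, and likewise on $U$. Since $2\binom n2n^{-2}<1$, some split distinguishes all different manipulated sets on both $W$ and $U$. Lemma 13 applies. ∎

**Corollary 16.** Fix $h$ and $0<\delta<1$. Let each experiment manipulate each variable other than $T$ independently with probability $1/2$, and put

$$n^*=\frac{(h+1)\ln M}{-\ln(1-2^{-h-1})}.$$

As $M\to\infty$, each of the following holds with probability tending to one.

- If $n\ge(1+\delta)n^*$, the union rule is correct in the sense of Theorem 4(b).
- If $n\le(1-\delta)n^*$, the design is not $h$-sufficient for $T$.

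**Proof:** Put $k=h+1$ and $\rho=2^{-k}$. Let $J$ count the $k$-subsets of $V\setminus\{T\}$ that meet every $\Upsilon_i$. For large $M$, the design is $k$-conservative exactly when $J=0$. In the first case $EJ\le M^k(1-\rho)^n\le M^{-\delta k}$, and Theorem 4 applies.

In the second case, consider two $k$-sets with $j$ common elements. Both meet a given $\Upsilon_i$ with probability $(1-\rho)^2f(j)$, where

$$f(j)=\frac{1-2\rho+\rho^22^j}{(1-\rho)^2}.$$

Since $\rho\le1/2$, the function $f$ is log-convex. It has $f(0)=1$ and $f(k)=(1-\rho)^{-1}$. Therefore

$$f(j)^n\le(1-\rho)^{-nj/k}\le M^{(1-\delta)j}.$$

A fraction $O(M^{-j})$ of the pairs of $k$-sets have $j$ common elements. So $EJ^2/(EJ)^2\le1+O(M^{-\delta})$, and $J>0$ with probability tending to one.

Finally, $n=O(\log M)$. By Hoeffding's inequality, all pairs of manipulated sets differ in at least $M/4$ variables with probability tending to one. Theorem 15 applies. ∎

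The graphs in Lemma 13 have vertices of large degree. If the number of hidden variables may grow, bounding the degree does not rescue two-variable experiments.

**Theorem 17.** For every $n\ge1$ there are two networks of maximum degree at most six, with $2n+1$ hidden variables of sufficiently many states, and a design of $n$ disjoint pairs avoiding $T$, such that no method returns $MB(T)$ for almost all parameters of both networks.

**Proof:** Take observed variables $X_1,\dots,X_{2n+2}$ in this order, with $T=X_{2n+1}$. For each $j\le2n$, include $X_j\to X_{j+1}$, $X_j\to X_{j+2}$, and a hidden parent of $X_j$ and $X_{j+2}$. One more hidden variable is a parent of $X_1$ and $X_2$ in $G$, but only of $X_1$ in $G'$. Let $\Upsilon_i=\{X_{2i-1},X_{2i}\}$.

The graph $G$ has a single district. In $G'$, the childless variables $T$ and $X_{2n+2}$ lie in different districts, so they are not coupled.

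Apply Lemma 12 with $V_0=\emptyset$, and let $v=X_m$.

- If $m>2i$, the district of $v$ in both graphs is $\{X_l:2i<l\le m,\ l\equiv m \bmod 2\}$. These districts differ for different $i$, and they contain neither $X_1$ nor $X_2$.
- If $m<2i-1$, the district is $\{X_1,\dots,X_m\}$ in $G_i$. In $G_i'$ it is the part of this set with the parity of $m$. Neither depends on $i$, each contains $X_1$ or $X_2$, and $B_i(v)=\{X_1,\dots,X_{m-1}\}$ in both graphs.

In every case, each member other than $v$ has a child in the district. So (i)–(iii) hold. ∎

### 4.4 Discussion

The table lists necessary and sufficient conditions for designs that avoid $T$. Its last row is asymptotic.

| Design | Union rule, or any independence-based method | Best possible method |
|---|---|---|
| $n$ distinct single variables | $n\ge h+2$ | $n\ge\min(3,h+2)$ |
| $n$ disjoint sets, each of size at least 2 | $n\ge h+2$ | $n\ge h+2$ |
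| Well-separated sets (Theorem 15) | $(h+1)$-conservative | $(h+1)$-conservative |
| Random sets (Corollary 16) | threshold $n^*$ | threshold $n^*$ |

Lemma 7 explains the gap between the first two rows. A single-variable experiment changes only one district, so its effects on two variables can be traced to a common source. An experiment on two variables can change two separate districts and imitate a link between them.

## 5. The three-experiment algorithm

Theorem 9 gives the following procedure. Its input is three datasets known to come from experiments on distinct single variables. The identities of these variables are not needed.

1. In each dataset, test every $X\ne T$ for dependence on $T$ given all other variables. Let $B$ collect the variables found dependent at least once.
2. Compare the three conditional distributions of $T$ given the rest. If two agree, return $B$.
3. Otherwise, add to $B$ every $X\ne T$ whose three conditional distributions given the rest are pairwise different. Return $B$.

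The procedure uses $3(M-1)$ independence tests and at most $3M$ comparisons of conditional distributions. With exact tests, it is correct at every regular parameter.

We trace it on example (1). Step 1 finds $MB_1(T)=\emptyset$, $MB_2(T)=\{C_1\}$ and $MB_3(T)=\{C_1,C_2\}$. By Lemma 8, both $T$ and $C_3$ are unstable, so Step 3 adds $C_3$.

If $L_2\to C_3$ is deleted, Step 1 gives the same sets. But $C_3$ now has the same conditional distribution in the first two datasets, and it is correctly omitted.

## 6. Conclusion and future work

With $h$ hidden confounders, the exact counterpart of the conservative condition for the union rule is $(h+1)$-conservativeness. Three experiments on distinct single variables avoid this requirement for almost all parameters, and they determine all observational independences. For disjoint sets of size at least two and for well-separated sets, in both cases avoiding $T$, no method improves on the union rule.

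Three questions remain open. We have not classified all overlapping designs. Our lower bounds against arbitrary methods use hidden variables with many states, and we do not know whether they hold for binary ones. Our results concern exact distributions, and the sample size needed by the three-experiment algorithm remains to be determined.

## References

J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

R. A. Ali, T. S. Richardson and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37, 2009.

R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 1990.

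A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13, 2012.

Y. He and Z. Geng. Causal network learning from multiple interventions of unknown manipulated targets. arXiv:1610.08611, 2016.

X. Hou, K. Park and H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

A. Jaber, M. Kocaoglu, K. Shanmugam and E. Bareinboim. Causal discovery from soft interventions with unknown targets: characterization and learning. *NeurIPS*, 2020.

J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8, 2002.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

X. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, K. Zhang and R. Cai. Local causal discovery from multiple interventional datasets with latent variables. arXiv:2612.10686, 2026.

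S. Mameche, J. Vreeken and D. Kaltenpoth. Identifying confounding from causal mechanism shifts. *AISTATS*, 2024.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR*, 16, 2015.

K. D. Yang, A. Katcoff and C. Uhler. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

K. Yu, L. Liu and J. Li. Discovering Markov blanket from multiple interventional datasets. arXiv:1801.08295, 2018.

Z. Zhou, M. Q. Elahi and M. Kocaoglu. Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037, 2025.
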